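# Which Social Objectives Can Be Learned in Long-Run Welfare Dynamics?

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who allocates scarce interventions over many periods rarely knows how each person will respond. We ask which social objectives such a planner can still optimize. We use the welfare dynamics of Wu, Abebe, Hardt and Stoica, with bounded shocks, a Matthew effect and the survival condition, but without uniform boundedness. Objectives are concave, symmetric, increasing functions of the individual growth rates. We prove that a single policy attains the long-run optimum almost surely on every population if and only if the objective never prefers an outcome in which someone declines to one in which everyone stands still. Among objectives that assign value $z$ to a common growth rate $z$, only Rawlsian maximin qualifies. When the return and decay functions are constant at sufficiently high and low welfare, the separation is quantitative. Learnable objectives admit per-period regret $\tilde O(t^{-1/2})$. All others, including average welfare, admit $O(1/\log t)$, but no horizon-free policy achieves $O((\log t)^{-1-\delta})$ on all such populations, for any $\delta>0$.

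## 1 Introduction

The long-run effect of a social policy depends on how people respond at welfare levels they have not yet reached. A planner learns these responses only by bringing people to those levels. The choice of whom to help is therefore also a choice of what can be known.

Wu, Abebe, Hardt and Stoica [1] study a population in which welfare grows under intervention and decays without it. Under a survival condition, they show that helping the worst off does at least as well in the long run as pursuing the largest immediate gain. Their comparison assumes *uniform boundedness*: all individuals have the same limiting returns and decays. They explore heterogeneous populations by simulation, and leave the combination of estimation with long-run policy design to future work.

Without uniform boundedness, the best allocation depends on both the unknown dynamics and the objective. Usually one chooses the objective on ethical grounds and treats learning as a separate problem. We show that here the objective determines whether learning is possible.

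### 1.1 Our Contributions

We keep the Matthew effect, bounded shocks and survival condition of [1], and consider all concave, symmetric, increasing objectives. An objective is *learnable* if one policy almost surely matches a fully informed planner in the long run, on every population. Our main result can be stated informally as follows.

> An objective is learnable exactly when no gain to others can make one person's permanent decline preferable to universal stagnation. Among objectives that assign value $z$ to a common growth rate $z$, only maximin is learnable.

Thus maximin is learnable, but a mixture giving any positive weight to average welfare is not. This happens even though every mistake is reversible: under survival, the planner can lift everyone from any state. The obstacle is that a person left to decline for $t$ steps takes order $t$ interventions to bring back. Checking whether the decision was right then costs a constant amount of the growth achieved so far.

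We also determine the speed of learning on *saturating* populations, whose return and decay functions are constant at extreme welfare levels. The best regret rate is $t^{-1/2}$ up to logarithms for learnable objectives. For all others it is logarithmic, with optimal exponent one in $1/\log t$ (Theorem 1).

For average welfare, we classify every saturating population with a unique optimum. Learning is slow exactly when that optimum leaves someone in decline, and one policy attains the appropriate rate in both cases (Theorem 2). Finally, every objective can be learned subject to the constraint that nobody declines (Theorem 3).

### 1.2 Related work

The model of [1] extends the effort allocation model of Radner and Rothschild [2]. Both papers compute the growth rates of specified policies. We consider all history-dependent policies and compare them with an informed optimum.

Rawls [3] motivated priority for the worst off by ignorance of one's own social position. Hammond [4] and d'Aspremont and Gevers [5] characterized lexicographic maximin using equity axioms and restrictions on utility information. Our characterization rests on the planner's ignorance of the dynamics. In a different, adversarial allocation model, Banerjee, Deo-Campo Vuong and Kleinberg [6] show that water-filling is minimax optimal for many objectives.

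With stationary rewards, the choice among concave Lipschitz objectives does not affect learnability. Agrawal and Devanur [7] obtain $\tilde O(t^{-1/2})$ regret for all of them, and Pardeshi, Foubert and Singh [8] study budgeted allocation under social welfare functions with i.i.d. utilities. Our first policy combines the optimistic program of [7] with a Rawlsian safety net.

The closest precedent for our negative results is Ryabko and Hutter [9]. For countable classes of environments, they show that sublinear recovery costs permit almost-sure optimality, whereas recoverability alone does not. Leike et al. [10] distinguish optimality in mean from almost-sure optimality in general environments. We identify exactly which social objectives meet this obstruction, and quantify it. Our proofs also use ideas from incomplete learning [11], change of measure [12], max-weight scheduling [13] and fluid limits [14].

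## 2 A model of welfare dynamics and learning

**Preliminaries.** There are $N\ge2$ individuals, with welfare $U_i(t)$ and fixed initial values. At each step the planner chooses $a(t)\in\{0,1\}^N$ with $\sum_i a_i(t)=M$, where $1\le M<N$. The growth rates up to time $t$ are $R(t)=(U(t)-U(0))/t$. Vector inequalities are coordinatewise.

### 2.1 Dynamics and modeling choices

**Assumption 1 (Regularity).** Given the past and $a(t)$, the increments $U_i(t+1)-U_i(t)$ are independent and bounded in absolute value by some $b$. Their laws depend only on $(i,U_i(t),a_i(t))$, and their means are
$$a_i(t)f_i(U_i(t))-(1-a_i(t))g_i(U_i(t)).$$

**Assumption 2 (Matthew effect).** Each return function $f_i$ is non-decreasing and each decay function $g_i$ is non-increasing. Their infima $f_i^-,g_i^-$ are positive. Their suprema are denoted $f_i^+,g_i^+$.

Set
$$\tau_i^+=f_i^++g_i^-,\qquad \tau_i^-=f_i^-+g_i^+,\qquad p_i=g_i^-/\tau_i^+,\qquad q_i=g_i^+/\tau_i^-.$$
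Treating individual $i$ with probability $x$ gives a drift between
$$F_i^-(x)=\tau_i^-(x-q_i)\qquad\text{and}\qquad F_i^+(x)=\tau_i^+(x-p_i).$$
These are the limiting drifts at low and high welfare. Note that $p_i\le q_i$.

**Assumption 3 (Survival).** $\sum_i q_i<M$.

A **population** is a system satisfying Assumptions 1–3. It is **saturating** if, for some $L$, all $f_i,g_i$ are constant on $(-\infty,-L]$ and on $[L,\infty)$. The piecewise linear functions simulated in [1] have this form.

### 2.2 Social objectives and policies

An **objective** is a concave, symmetric, coordinatewise non-decreasing function $W:\mathbb R^N\to\mathbb R$ such that $w(z):=W(z,\dots,z)$ is strictly increasing. We call it

- **normalized** if $w(z)=z$ for all $z$;
- **strict** if it is strictly increasing in each coordinate;
- **protective** if $W(r)\le W(0)$ whenever some $r_i<0$.

Average welfare, maximin, generalized Gini means and the mean of the lowest $k$ coordinates are normalized. The objective $\min\{\frac1N\sum_i r_i,\ 10\min_i r_i\}$ is protective but not normalized.

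A **policy** chooses $a(t)$ from the observed history and may randomize. It may depend on $N$, $M$ and $W$, but is not given a horizon. The **min-U** policy of [1] treats the $M$ individuals of lowest welfare.

Let $\mathcal S=\{s\in[0,1]^N:\sum_i s_i=M\}$. Its vertices are the admissible actions, so each $s\in\mathcal S$ is the mean of a random action. We call this *using shares* $s$.

**Policy goal.** Put $\rho_i(x)=F_i^+(x)$ for $x\ge p_i$, and $\rho_i(x)=F_i^-(x)$ for $x<p_i$. Applying these maps coordinatewise, define
$$W^*=\max_{s\in\mathcal S}W(\rho(s)),\qquad W_{\rm nd}=\max_{s\in\mathcal S,\ s\ge p}W(F^+(s)).$$
The first maximum exists by upper semicontinuity. A maximizing $\rho(s)$ is an *optimal vector*. The second is the optimum when nobody declines. The next proposition identifies $W^*$ as the informed planner's value.

**Proposition 1.** *Fix a population and an objective.*

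*(a) For each $s\in\mathcal S$, some policy tailored to the population has $R(t)\to\rho(s)$ almost surely.*

*(b) Every policy has $\liminf_t W(R(t))\le W^*$ almost surely.*

*(c) If $W$ is strict, then almost surely on the event of equality in (b), every limit point of $R(t)$ is an optimal vector.*

**Definition 1.** An objective is **learnable** if one policy has $\liminf_tW(R(t))=W^*$ almost surely on every population. The **regret** of a policy is
$$\operatorname{Reg}(t)=\mathbb E\big[(W^*-W(R(t)))_+\big].$$
The policy is **consistent** on a population if $\operatorname{Reg}(t)\to0$ there.

## 3 Objective comparisons in terms of learnability

**Theorem 1 (Main result).** *An objective is learnable if and only if it is protective. More precisely:*

*(a) If $W$ is protective, one policy has $W(R(t))\to W^*$ almost surely on every population, and regret $O(t^{-1/2}\log^3t)$ on every saturating population.*

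*(b) If $W$ is not protective, there are two saturating populations $P,Q$ such that every policy consistent on $Q$ satisfies, on $P$,*
$$\liminf_{t\to\infty}W(R(t))<W^*\quad\text{a.s.},\qquad\qquad\sum_{t\ge1}\frac{\operatorname{Reg}(t)}t=\infty.\tag{1}$$

*(c) For every $W$, one policy has regret $O(1/\log t)$ on every saturating population.*

*(d) For every $W$, there is a saturating population on which every policy has regret $\Omega(t^{-1/2})$.*

Implicit constants may depend on the objective and the population. The divergence in (1) excludes regret $O((\log t)^{-1-\delta})$ for every $\delta>0$. It applies even to a planner who knows that the population is either $P$ or $Q$.

*Proof sketch.* The optimum of a protective objective lifts everyone, so pursuing it reveals the high-welfare responses needed to compute it. For any other objective, we construct $P$ so that individual 1 should decline. Population $Q$ differs only in that individual's return at nonnegative welfare. Finitely many observations cannot exclude $Q$, so a consistent policy must lift individual 1 infinitely often. Each lift causes a constant loss for a constant fraction of elapsed time. Appendix A contains the complete proofs of all results.

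**Corollary 1 (Characterization of maximin).** *The only learnable normalized objective is $W(r)=\min_i r_i$. The min-U policy attains its optimum almost surely on every population.*

For average welfare, the criterion of [1], we can also say which populations are hard.

**Theorem 2.** *Let $W$ be average welfare.*

*(a) One policy has regret $O(1/\log t)$ on every saturating population, and regret $O(t^{-1/2}\log^3t)$ on those with $W^*=W_{\rm nd}$.*

*(b) Suppose a saturating population has an individual whose rate is negative in every optimal vector. Then every policy consistent on all saturating populations satisfies (1) on this population. This part holds for every strict objective.*

When the optimal vector is unique, exactly one of the following holds: $W^*=W_{\rm nd}$, or the hypothesis of (b).

## 4 Welfare growth under learning policies

### 4.1 Guarded optimism

Let $n_{ia}(u)$ count the steps before $u$ at which individual $i$ received action $a\in\{0,1\}$. Let $\hat m_{ia}(u)$ be the mean increment over those steps, or zero if there were none. Define
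$$\beta_{ia}(u)=\frac{\log^2(u+2)}{\sqrt{n_{ia}(u)+1}},\qquad \tilde F_i(x)=x(\hat m_{i1}+\beta_{i1})+(1-x)(\hat m_{i0}+\beta_{i0}).$$
At step $u$, **guarded optimism** acts as follows.

- If $\min_iU_i(u)<\sqrt u$, follow min-U.
- Otherwise, use shares maximizing $W(\tilde F(s))$ subject to $s\in\mathcal S$ and $\tilde F(s)\ge0$. If none exist, act arbitrarily.

**Theorem 3.** *For every objective and population, guarded optimism has $\min_iU_i(t)\to\infty$ and $W(R(t))\to W_{\rm nd}$ almost surely. On a saturating population, for all large $t$, with probability at least $1-Ct^{-10}$,*
$$U(t)\ge0\qquad\text{and}\qquad W(R(t))\ge W_{\rm nd}-Ct^{-1/2}\log^3t.$$
*The constant $C$ and the threshold for $t$ depend on $U(0)$ only through a lower bound on its coordinates.*

Long-term welfare is defined in [1] through convergent growth rates. A utilitarian who requires convergence cannot improve on Theorem 3 anywhere without risking arbitrarily large losses elsewhere.

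**Corollary 2.** *Let $W$ be average welfare and fix $K<\infty$. Suppose that, on every population, a policy's growth rates converge almost surely to a possibly random vector $R$ with $W(R)\ge W_{\rm nd}-K$. Then $R\ge0$ and $W(R)\le W_{\rm nd}$ almost surely on every population.*

### 4.2 Random audits

The second policy occasionally re-examines the population. An **audit** launched at time $T$ uses $n=\lceil T^{1/3}\rceil$ and $\varepsilon=T^{-1/7}$.

To *measure* an individual, treat them for $n$ steps and then withhold treatment for $n$ steps. The result is the affine function whose values at $1$ and $0$ are the two mean increments. Units of budget not specified below are assigned arbitrarily.

A *plan* is a pair $(I,s)$, with $I\subseteq[N]$ and $s\in\mathcal S$, whose estimated rates satisfy $\hat F_i^+(s_i)\ge2\varepsilon$ for $i\in I$. Its *score* is $W(\hat r)$, where $\hat r_i=\hat F_i^+(s_i)$ on $I$ and $\hat r_i=\hat F_i^-(s_i)$ off $I$. Let $v$ be the best score, and $v_{\rm nd}$ the best score with $I=[N]$ (or $-\infty$ if there is none). *The test passes* if $v_{\rm nd}\ge v-\sqrt\varepsilon$.

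1. Run min-U until all $U_i\ge\sqrt T$. Measure each individual to obtain $\hat F_i^+$, and provisionally set $\hat F_i^-=\hat F_i^+$.
2. While the test fails and someone remains unprobed, *probe* the unprobed individual with lowest $U_i(T)$. That is, withhold treatment until $U_i\le-\sqrt T$, measure them, and replace $\hat F_i^-$ by the result.
3. Run min-U until all $U_i\ge\sqrt T$. The audit now ends. If the test passed, start guarded optimism with a fresh clock and no data. Otherwise, use the shares of a best plan.

The **random audit policy** launches audits at times $T_k=2^{J_k}$, $k\ge0$. The $J_k$ are independent and uniform on the integers in $[4^k,2\cdot4^k)$. Each launch supersedes whatever was running, and min-U is used before the first.

**Theorem 4.** *Fix an objective and a saturating population.*

*(a) The random audit policy has regret $O(1/\log t)$.*

*(b) If $W$ is average welfare and $W^*=W_{\rm nd}$, its regret is $O(t^{-1/2}\log^3t)$.*

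*(c) A planner who is told the horizon $t$ obtains $\operatorname{Reg}(t)=O(t^{-1/15})$ with a single audit.*

## 5 Illustration of the results

Take $N=2$ and $M=1$. In population $P$, let $f_1=g_1=g_2=1$ and $f_2=3$. Population $Q$ is the same, except that $f_1(u)=7$ for $u\ge0$. The optimal growth rates are as follows.

| Goal | Rates in $P$ | Rates in $Q$ |
|---|---|---|
| Maximin | $(1/3,\ 1/3)$ | $(5/3,\ 5/3)$ |
| Average welfare with no decline | $(0,\ 1)$ | $(5,\ 0)$ |
| Average welfare | $(-1,\ 3)$ | $(7,\ -1)$ |

Min-U attains the first row and guarded optimism attains the second, without knowing the population. Attaining the third row in $P$ sends individual 1 into the region where $P$ and $Q$ are indistinguishable. Returning that individual to zero at time $t$ requires giving them about half of the first $t$ interventions, which lowers average growth from $1$ to $1/2$.

## 6 Discussion

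Under uniform boundedness, equal shares give an optimal vector for every objective, and min-U attains it. This explains why the Rawlsian policy of [1] needs no learning. With heterogeneous individuals the objectives separate, and those that can be learned are exactly those that protect everyone from decline.

The impossibility concerns policies that must work at all horizons. Theorem 4(c) shows that a known horizon restores polynomial rates. Our bounds are not uniform in the population or in $N$, and we do not determine the iterated logarithmic factors in the slow rate. We also leave open asymmetric or non-concave objectives, and budgets that violate survival.

## Appendix A: Complete Proofs

Positive constants $C,c$ may change from line to line. A scalar added to a vector is added to each coordinate. Being concave, $W$ is Lipschitz on bounded sets.

Write $\mathbb E_t$ for expectation given the history before $a(t)$ is drawn, and put $\mu(t)=\mathbb E_t[U(t+1)-U(t)]$. Under shares $s$, we have $F^-(s)\le\mu(t)\le F^+(s)$. By survival, we may fix $s^\circ\in\mathcal S$ and $\gamma>0$ with $F^-(s^\circ)\ge\gamma$.

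We use Azuma's inequality in its maximal form. A martingale with differences bounded by $\kappa$ stays within $z$ of its start for $n$ steps, except with probability $2e^{-z^2/(2n\kappa^2)}$. In particular, it is almost surely $o(n)$.

One consequence holds for every policy. Almost surely, each limit point $y$ of $R(t)$ satisfies $y\le F^+(s)$ for some limit point $s$ of the treatment frequencies. Hence
$$y\ge0\quad\Longrightarrow\quad W(y)\le W_{\rm nd}.\tag{2}$$

### A.1 The Rawlsian safety net

Fix a nonempty $I\subseteq[N]$. A step is *lifting* if it uses shares $s^\circ$, or if $I=[N]$ and it follows min-U. For $0<\theta\le\theta_0:=\gamma/(2b^2)$, put
$$V(t)=\sum_{i\in I}\frac{e^{-\theta U_i(t)}}{\tau_i^-},\qquad \Psi(t)=-\frac1\theta\log V(t).$$
Then $|\Psi-\min_{i\in I}U_i|\le C/\theta$, and the increments of $\Psi$ are bounded by $b$.

**Lemma 1.** *At a lifting step, $\mathbb E_tV(t+1)\le(1-\theta\gamma/2)V(t)$, and $\Psi$ has drift at least $\gamma-\theta b^2\ge\gamma/2$. At any step, $\Psi$ has drift at least $-d(t)-\theta b^2$, where $d(t)=\max_{i\in I}(-\mu_i(t))_+$.*

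*Proof.* Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E_tV(t+1)\le(1+\theta^2b^2)V(t)-\theta\sum_{i\in I}e^{-\theta U_i(t)}\frac{\mu_i(t)}{\tau_i^-}.$$
The sum is always at least $-d(t)V(t)$. Under shares $s$, it is also at least $\sum_{i\in I}e^{-\theta U_i(t)}(s_i-q_i)$, which is at least $\gamma V(t)$ when $s=s^\circ$. If $I=[N]$, min-U maximizes this last expression over $\mathcal S$, so it satisfies the same bound. The claims about $\Psi$ follow from Jensen's inequality and $\log(1+x)\le x$. ∎

Call $u$ a *guard step* if $\min_{i\in I}U_i(u)<\sqrt u$.

**Lemma 2.** *Suppose every guard step is lifting.*

*(a) $\mathbb P(\min_{i\in I}U_i(u)\le\sqrt u/2)\le Ce^{-c\sqrt u}$.*

*(b) For large $t$, with probability at least $1-t^{-10}$, the number $G$ of guard steps before $t$ satisfies*
$$G\le C\sqrt{t\log t}+C\sum_{u<t,\ u\text{ not a guard step}}d(u).$$

*The constants depend on $U(0)$ only through a lower bound.*

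*Proof.* (a) Take $\theta=\theta_0$. At a non-guard step, $V(u+1)\le Ce^{-\theta\sqrt u}$. Therefore
$$\mathbb EV(u+1)\le(1-\theta\gamma/2)\,\mathbb EV(u)+Ce^{-\theta\sqrt u}.$$
Iterating and using $\sqrt{u-k}\ge\sqrt u-\sqrt k$ gives $\mathbb EV(u)\le Ce^{-\theta\sqrt u}$. Apply Markov's inequality.

(b) Take $\theta=t^{-1/2}$. If $G>0$, let $u_0$ be the last guard step before $t$. Then $\Psi(u_0)-\Psi(0)\le C\sqrt t$. By Lemma 1, the accumulated drift before $u_0$ is at least $(G-1)\gamma/2-b^2\sqrt t$ minus the displayed sum. Azuma's inequality bounds the martingale part by $C\sqrt{t\log t}$, simultaneously at all times up to $t$. ∎

### A.2 Proof of Proposition 1

**Part (a).** Let $I=\{i:s_i\ge p_i\}$, which is nonempty because $\sum_ip_i<M$. Use $s^\circ$ at guard steps and $s$ otherwise.

By Lemma 2(a) and Borel–Cantelli, $U_i\to\infty$ for $i\in I$. Along non-guard steps, their drifts tend to $F_i^+(s_i)\ge0$, so $d(u)\to0$. Lemma 2(b) gives $G=o(t)$ almost surely. Thus $R_i(t)\to F_i^+(s_i)$ on $I$.

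For $i\notin I$, the drift at non-guard steps is at most $F_i^+(s_i)<0$. Hence $U_i\to-\infty$ and $R_i(t)\to F_i^-(s_i)$.

**Part (b).** Fix a path on which the sum of the increments, centered given the past and the action, is $o(t)$. Almost every path qualifies. The set $\Omega$ of limit points of $R(t)$ is a nonempty compact subset of $\prod_i[-g_i^+,f_i^+]$. Define
$$\phi(y)=\sum_{y_i\ge0}\frac{y_i}{\tau_i^+}+\sum_{y_i<0}\frac{y_i}{\tau_i^-},\qquad B(y)=M-\sum_{y_i\ge0}p_i-\sum_{y_i<0}q_i.$$
The function $\phi$ is Lipschitz and positively homogeneous. The function $B$ takes finitely many values, is invariant under positive scaling, and is upper semicontinuous because $p\le q$.

*Claim.* If $y\in\Omega$ and $\phi(y)\le B(y)$, then $W(y)\le W^*$. If moreover $W$ is strict and $W(y)=W^*$, then $y$ is optimal and $\phi(y)=B(y)$.

To see this, set $k_i=p_i+y_i/\tau_i^+$ when $y_i\ge0$, and $k_i=q_i+y_i/\tau_i^-$ otherwise. Then $k\in[0,1]^N$, $y\le\rho(k)$, and $\sum_ik_i=M+\phi(y)-B(y)\le M$. Increase $k$ to some $s\in\mathcal S$. Each $\rho_i$ is strictly increasing, so $y\le\rho(k)\le\rho(s)$ and $W(y)\le W^*$. For strict $W$, equality forces $y=\rho(s)$ and $k=s$. This proves the claim.

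Let $A_i(t)$ count the treatments of $i$ before time $t$, and interpolate $U$ and $A$ linearly. By Arzelà–Ascoli, every sequence $t_n\to\infty$ has a subsequence along which
$$\big(U(t_nz)/t_n,\ A(t_nz)/t_n\big)\to(x(z),\alpha(z))$$
uniformly for $z\in[0,1]$. The limit is Lipschitz, with $x(0)=0$, $\sum_i\alpha_i'=M$, and $x(z)/z\in\Omega$ for $z>0$.

Almost everywhere, $x_i'=F_i^+(\alpha_i')$ where $x_i>0$, and $x_i'=F_i^-(\alpha_i')$ where $x_i<0$. Almost everywhere on $\{x_i=0\}$, we have $0=x_i'\le F_i^+(\alpha_i')$, so $\alpha_i'\ge p_i$. Dividing by the appropriate $\tau_i^\pm$ and summing gives
$$\frac{d}{dz}\phi(x(z))\le B(x(z))\quad\text{a.e.}\tag{3}$$

Put $B^*=\max_\Omega B$. Every $y\in\Omega$ is the endpoint $x(1)$ of such a limit, so integrating (3) gives $\phi\le B^*$ on $\Omega$. The claim now applies at any point of $\Omega$ with $B=B^*$, proving (b).

**Part (c).** Suppose $W$ is strict and $W\ge W^*$ on $\Omega$. By the claim, every point of $\Omega$ with $B=B^*$ is optimal and has $\phi=B^*$. Choose $\delta>0$ so that all other values of $B$ on $\Omega$ are at most $B^*-\delta$.

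Suppose $\min_\Omega\phi<B^*$, and choose
$$\max\{\min\nolimits_\Omega\phi,\ B^*-\delta\}<h'<h<B^*.$$
Then $\phi(R(t))$ crosses from below $h'$ to at least $h$ infinitely often. Let $t_n$ be the times at which these crossings first reach $h$. The increments of $\phi(R(t))$ are $O(1/t)$, so for some $\xi\in(0,1)$ we have $\phi(R(t))<h$ whenever $(1-\xi)t_n\le t<t_n$.

A limit along $t_n$ satisfies $\phi(x(1))=h$, and $\phi(x(z)/z)\le h<B^*$ on $[1-\xi,1]$. Thus $B(x(z))\le B^*-\delta$ on that interval. By (3),
$$h\le(1-\xi)h+\xi(B^*-\delta)<h,$$
a contradiction. Hence $\phi=B^*$ throughout $\Omega$.

Given $y\in\Omega$, take a limit with $x(1)=y$. Now (3) forces $B(x(z))=B^*$ almost everywhere. Upper semicontinuity gives $B(y)=B^*$, so $y$ is optimal. ∎

### A.3 Proof of Theorem 3

Lemma 2 applies with $I=[N]$, so $\min_iU_i\to\infty$ almost surely. Fix $L\ge0$ large enough that
$$\eta:=\max_i\max\{f_i^+-f_i(L),\ g_i(L)-g_i^-\}\le\gamma.$$
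Below, the threshold for $t$ may depend on $L$, but $C$ does not. Put $e(u)=\mathbb E_u\sum_i\beta_{i,a_i(u)}(u)$. With probability at least $1-Ct^{-10}$, the bound of Lemma 2(b) holds, together with the following.

1. $U(u)\ge L$ for all $u\ge\log^3t$.
2. For every $(i,a)$ and $n\le t$, the first $n$ centered increments observed under $(i,a)$, if they exist, have sum at most $C\sqrt{n\log t}$ in absolute value.
3. $\|R(t)-t^{-1}\sum_{u<t}\mu(u)\|_\infty\le C\sqrt{(\log t)/t}$.
4. $\sum_{u<t}e(u)\le C\sqrt t\log^3t$.

Item 1 follows from Lemma 2(a), and items 2 and 3 from Azuma's inequality. For item 4, the realized bonuses sum to at most $C\sqrt t\log^2t$, because $\sum_{n\le t}n^{-1/2}\le2\sqrt t$. Apply Azuma's inequality to their differences from $e(u)$.

Work on this event, and let $\sqrt t\le u<t$. Write $m_{i1}=f_i^+$ and $m_{i0}=-g_i^-$. For $n=n_{ia}(u)\ge1$ and large $t$,
$$|\hat m_{ia}-m_{ia}|\le\eta+C\sqrt{\frac{\log t}n}+2b\min\Big\{1,\frac{1+\log^3t}n\Big\}\le\eta+\beta_{ia}(u),$$
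where we used $\min\{1,x\}\le\sqrt x$. The outer inequality also holds for $n=0$. In particular, $\tilde F\ge F^+-\eta$.

Let $s^{\rm nd}$ attain $W_{\rm nd}$, and set $s'=(1-\eta/\gamma)s^{\rm nd}+(\eta/\gamma)s^\circ$. Then $F^+(s')\ge\eta$. Thus the optimistic program is feasible and has value at least $W_{\rm nd}-C\eta$.

At a non-guard step, its solution $s$ satisfies $\tilde F(s)\le\mu(u)+h(u)$, where $h(u)=2\eta+2e(u)$. Concavity gives $W(\mu+h)-W(\mu)\le h\,(W(\mu)-W(\mu-1))\le Ch$ for all $h\ge0$. Therefore
$$d(u)\le h(u),\qquad W(\mu(u))\ge W_{\rm nd}-Ch(u).$$

Lemma 2(b) and item 4 now give $G\le C(\eta t+\sqrt t\log^3t)$. Each guard step, and each step before $\sqrt t$, has $W(\mu(u))\ge W_{\rm nd}-C$. Jensen's inequality and item 3 yield
$$W(R(t))\ge W_{\rm nd}-C(\eta+t^{-1/2}\log^3t).$$

On a saturating population, take $\eta=0$. In general, apply Borel–Cantelli and let $L\to\infty$ to obtain $\liminf_t W(R(t))\ge W_{\rm nd}$. The matching upper limit follows from (2). ∎

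### A.4 Proof of Theorem 4

Condition on the launch times, and let $L$ be a saturation level. The *true rates* of a plan $(I,s)$ are $r_i=F_i^+(s_i)$ on $I$ and $r_i=F_i^-(s_i)$ off $I$.

**Lemma 3.** *Let $T$ be large, condition on any history up to $T$, and run an uninterrupted audit. Let $D\ge\sqrt T$ satisfy $U(T)\ge-D$. Except with probability $Ce^{-cT^{1/21}}$, the following hold.*

*(a) The audit ends by time $CT$. If it probes only individuals with $U_i(T)\le D$, it lasts at most $CD$ steps.*

*(b) Each measurement is within $\varepsilon$ of the function $F_i^\pm$ that it estimates, and $|v_{\rm nd}-W_{\rm nd}|\le C\varepsilon$.*

*(c) If the test passes, $W_{\rm nd}\ge W^*-C\sqrt\varepsilon$. If it never passes, the chosen plan has $W(r)\ge W^*-C\varepsilon$ and $r_i\ge\varepsilon$ on $I$.*

*(d) If $W^*=W_{\rm nd}$, the test passes.*

*Proof.* There are at most $N+2$ waiting phases. During min-U, the process $\Psi$ with $\theta=\theta_0$ has drift at least $\gamma/2$. While treatment is withheld from $i$, the process $-U_i$ has drift at least $g_i^-$.

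Consider a phase starting by time $T+KD$ that either runs min-U or probes someone with $U_i(T)\le D$. Its process needs to rise by at most $C(1+K)D$. By Azuma's inequality, the phase and the measurements following it end by $T+K'D$, except with probability $Ce^{-cD}$. Here $K'$ depends only on $K$ and the population. Induction over the phases proves the second claim of (a). Taking $D=CT$ proves the first.

Since $\sqrt T-2Nnb\ge L$, every measurement takes place in a region where the functions are constant. As $n\varepsilon^2\ge T^{1/21}$, Azuma's inequality gives the stated accuracy.

Given $s\in\mathcal S$, let $I=\{i:s_i\ge p_i\}$ and $s'=(1-3\varepsilon/\gamma)s+(3\varepsilon/\gamma)s^\circ$. Then $(I,s')$ is a plan. Its score is at least $W(\rho(s))-C\varepsilon$, because $\hat F_i^-\ge F_i^--\varepsilon$ both before and after probing. Hence
$$v\ge W^*-C\varepsilon,\qquad v_{\rm nd}\ge W_{\rm nd}-C\varepsilon.$$

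Conversely, every plan has $r_i\ge\varepsilon$ on $I$, so $s_i\ge p_i$ there and $r\le\rho(s)$. This gives $v_{\rm nd}\le W_{\rm nd}+C\varepsilon$. Once everyone has been probed, each score is within $C\varepsilon$ of $W(r)$, so $v\le W^*+C\varepsilon$. These inequalities prove (b)–(d). ∎

**Regret after one audit.** If there is no launch in $(T,t]$, the conditional regret at time $t$ is at most
$$C(T/t+T^{-1/14}).\tag{4}$$
This is trivial unless $T$ and $t/T$ are large. In that case, work on the event of Lemma 3. The steps up to the end of the audit affect $R(t)$ by $O(T/t)$.

If the test passes, (4) follows from Lemma 3(c) and Theorem 3, whose constants are uniform over nonnegative starting states.

Otherwise, each $i\in I$ starts at level at least $\sqrt T$, with drift at least $\varepsilon$ while $U_i\ge L$. The process $e^{-\varepsilon U_i/b^2}$, stopped when $U_i<L$, is a supermartingale. So $U_i$ falls below $L$ with probability at most $e^{-\varepsilon(\sqrt T-L)/b^2}$. Outside these events, $\mu(u)\ge r$ at all remaining steps. The martingale part of $R(t)$ has expected norm $O(t^{-1/2})$, which proves (4).

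**Parts (a) and (c).** The launch times satisfy $T_k^2<T_{k+1}<T_k^8$. For large $t$, the last launch $T\le t$ therefore exceeds $t^{1/8}$. A given time $2^j$ is a launch with probability at most $2/j$. Thus
$$\mathbb E[T/t]\le\sum_{j:\ t^{1/8}<2^j\le t}\frac2j\cdot\frac{2^j}t=O(1/\log t).$$
Together with (4), this proves (a). For (c), use (4) with $T=\lceil t^{14/15}\rceil$.

**Part (b).** Let $s^{\rm nd}$ attain $W_{\rm nd}=W^*$, and define
$$\lambda=\min\{\tau_i^+:s_i^{\rm nd}>p_i\},\qquad\Lambda=\{i:\tau_i^+<\lambda\}.$$
Then $s_i^{\rm nd}=p_i$ on $\Lambda$. By optimality, $s_i^{\rm nd}=1$ whenever $\tau_i^+>\lambda$.

*The test passes once all of $\Lambda$ has been probed.* At that point, a plan with shares $s$ has score at most $H(s)/N+\varepsilon$, where
$$H(s)=\sum_{i\in\Lambda}\rho_i(s_i)+\sum_{i\notin\Lambda}F_i^+(s_i).$$
Suppose $s_i<p_i$ for some $i\notin\Lambda$. Some $j$ then has $s_j>s_j^{\rm nd}$, which implies $\tau_j^+\le\lambda\le\tau_i^+$. Transfer share from $j$ to $i$ until one of them agrees with $s^{\rm nd}$. Since $s_j$ stays at least $p_j$, the value of $H$ does not decrease.

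After at most $N$ transfers, $s_i\ge p_i$ outside $\Lambda$, and so $H=\sum_i\rho_i(s_i)\le NW^*$. Thus $v\le W^*+\varepsilon$, and the test passes by Lemma 3(b).

*The members of $\Lambda$ are cheap to probe.* Let $T'<T$ be the last two launches by time $t$, so $t^{1/64}<T'<\sqrt T$. Put $D=\sqrt T\log^3T$. The remaining assertions hold together with probability $1-O(1/t)$.

By Lemma 3, the audit at $T'$ ends by $C\sqrt T$ and starts guarded optimism. Theorem 3 gives
$$U(T)\ge0,\qquad\sum_iU_i(T)\ge NTW^*-CD.\tag{5}$$
Let $\bar s$ be the treatment frequencies up to $T$. Azuma's inequality gives $U(T)\le TF^+(\bar s)+CD$. Hence $\bar s\ge p-CD/T$, and
$$\frac{CD}T\ge\sum_i(\tau_i^+-\lambda)(s_i^{\rm nd}-\bar s_i)\ge\sum_{i\in\Lambda}(\lambda-\tau_i^+)(\bar s_i-p_i).$$
It follows that $\bar s_i\le p_i+CD/T$ and $U_i(T)\le CD$ for $i\in\Lambda$.

Probing proceeds in increasing order of $U_i(T)$, so everyone probed has $U_i(T)\le CD$. The audit at $T$ therefore lasts $O(D)$ steps and restarts guarded optimism. Either at most $\sqrt t$ steps then remain before $t$, or Theorem 3 applies to the remaining interval. Adding the contributions to (5) gives $W(R(t))\ge W^*-Ct^{-1/2}\log^3t$. ∎

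### A.5 Proof of Theorem 1

**Parts (a) and (c).** We have $W^*\ge W_{\rm nd}\ge w(\gamma)>W(0)$. If $W$ is protective, every optimal vector is therefore nonnegative, and $W^*=W_{\rm nd}$. Apply Theorem 3. Part (c) is Theorem 4(a).

**Part (b).** First, the almost-sure statement in (1) implies the divergence. The sequence $X_t=(W^*-W(R(t)))_+$ has increments $O(1/t)$. If $\limsup X_t>0$, it exceeds a positive constant on infinitely many intervals $[t,(1+c)t]$. Then $\sum_tX_t/t=\infty$, and we take expectations.

Since $W$ is not protective, symmetry and monotonicity give $W(0,K,\dots,K)>W(0)$ for some $K\ge1$. By concavity, this holds for $K=1$. Choose $\delta\in(0,1/2)$ with
$$w(\delta)<W(-\delta,1,\dots,1).$$

*Population $P$.* Start at $U(0)=0$ and use constant functions
$$f_1=g_1=\delta,\qquad f_i=2(N-M)-1+\delta,\quad g_i=2M-1-\delta\quad(i\ge2).$$
Giving share $x$ to individual 1 and dividing the rest equally yields
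$$y(x)=\big(\delta(2x-1),\ 1+\delta-2x,\dots,1+\delta-2x\big).$$
All coordinates are positive at $x=1/2+\delta/4$, so survival holds. By symmetry and concavity, any shares with $s_1=x$ have value at most $W(y(x))$. This is in turn at most $w$ of the mean of $y(x)$. Consequently,
$$w(\delta)<W(y(0))\le W^*(P)\le w(1+\delta-1/N).$$

*Population $Q$.* Change only $f_1(u)$, to $8N$ for $u\ge0$. Assumptions 2 and 3 still hold. Giving share $1/(4N)$ to individual 1 shows that
$$W^*(Q)\ge w\big(1+\delta-1/(2N)\big)>W^*(P).$$

For each of the finitely many means above, fix an increment law with that mean and full support on $\{-9N,\dots,9N\}$. Use these laws in both populations. Every one-step likelihood ratio of $Q$ to $P$ is at least some $\kappa\in(0,1)$, and equals one when $U_1<0$.

*Change of measure.* Fix a policy consistent on $Q$, and let $\bar s(t)$ be its treatment frequencies. Under $P$, we have $R(t)-F^+(\bar s(t))\to0$ almost surely. In particular, $\limsup_t W(R(t))\le W^*(P)$.

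Suppose that, for some $m$, the event $\{U_1(u)<0\text{ for all }u\ge m\}$ has $P$-probability $\pi>0$. Let $\Gamma=W^*(Q)-W^*(P)$ and
$$E_t=\{U_1(u)<0\text{ for }m\le u\le t,\quad W(R(t))\le W^*(P)+\Gamma/2\}.$$
For large $t$, $\mathbb P_P(E_t)\ge\pi/2$. The policy's action probabilities cancel in the likelihood ratio, so $\mathbb P_Q(E_t)\ge\kappa^m\pi/2$. The regret on $Q$ is then at least $\kappa^m\pi\Gamma/4$ for all large $t$, contradicting consistency.

Thus, under $P$, almost surely $U_1(t)\ge0$ infinitely often. Along those times, $\bar s_1(t)\ge1/2-o(1)$. Since $y(x)\le\delta$ for $x\ge1/2$,
$$\liminf_tW(R(t))\le w(\delta)<W^*(P).$$
This proves (1). A policy witnessing learnability would be consistent on $Q$ by bounded convergence, so $W$ is not learnable.

**Part (d).** Take identical individuals with constant $f,g$ satisfying survival. Let each increment be its mean plus i.i.d. bounded, centered, nondegenerate noise. Then $W^*=w(\zeta)$, where $\zeta=(Mf-(N-M)g)/N$.

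Under every policy, the mean of $R(t)$ is $\zeta$ plus the average noise, and $W(R(t))$ is at most $w$ of this mean. Concavity gives $w(\zeta)-w(\zeta-z)\ge z\,(w(\zeta+1)-w(\zeta))$ for $z\ge0$. The central limit theorem completes the proof. ∎

### A.6 Proof of Corollary 1

Maximin is protective, hence learnable. Conversely, let $W$ be normalized and learnable, hence protective. For real $z$ and $\alpha\in(0,1)$, concavity gives
$$W((1-\alpha)r+z)\ge(1-\alpha)W(r)+\alpha w(z/\alpha).$$
Letting $\alpha\to0$ yields $W(r+z)\ge W(r)+z$. For $z<-\min_ir_i$, the left side is at most zero. Therefore $W(r)\le\min_ir_i$, and monotonicity gives the reverse inequality.

Under min-U, Lemma 1 implies $\min_iU_i\to\infty$. Take $L$ and $\eta$ as in Appendix A.3. Whenever $U\ge L$, the proof of Lemma 1 applies with $f_i(L),g_i(L)$ in place of $f_i^-,g_i^+$, and with maximin-optimal shares in place of $s^\circ$. The resulting $\Psi$ has drift at least $W^*-\eta-\theta b^2$. So $\liminf_t\min_iR_i(t)$ is almost surely at least this number. Let $L\to\infty$ and $\theta\to0$. ∎

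### A.7 Proofs of Theorem 2 and Corollary 2

Given a population $P$, an individual $i$ and $H\ge f_i^+$, define $P^{H,L}$ by setting $f_i=H$ on $[L,\infty)$. Change the increment law only when $i$ is treated in this region, to any bounded law with mean $H$. The result is a population, saturating if $P$ is. Its values $W^*$ and $W_{\rm nd}$ do not depend on $L$. Under any policy, the two path laws agree on the event $\{\sup_tU_i(t)<L\}$.

*Proof of Theorem 2.* Part (a) follows from Theorem 4. For (b), let $i$ be the declining individual and let $\rho(s)$ be optimal. Some $j\ne i$ has $s_j>p_j$. Transfer a small share $x$ from $j$ to $i$, and choose $H$ large enough that $g_i^-/(H+g_i^-)\le x$.

In $P^{H,L}$, individual $i$ now has a nonnegative rate, while $j$ loses only $x\tau_j^+$. By strictness and continuity, a small enough $x$ gives $W^*(P^{H,L})>W^*(P)$.

Suppose that $\liminf_tW(R(t))=W^*(P)$ with positive probability under $P$. By Proposition 1(c), on this event $U_i(t)\to-\infty$ and $W(R(t))\to W^*(P)$. For some $L$, the event
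$$\{\sup\nolimits_tU_i(t)<L,\quad W(R(t))\to W^*(P)\}$$
therefore has positive probability. It has the same probability under $P^{H,L}$, contradicting consistency there. With Proposition 1(b), this proves the first statement of (1). The second follows as in Appendix A.5. ∎

*Proof of Corollary 2.* Suppose $R_i<0$ with positive probability on some $P$, whose increments are bounded by $b$. For some $L$, the event $\{\sup_tU_i(t)<L,\ W(R)\le b\}$ has positive probability under $P$, and hence under every $P^{H,L}$. But $s_i^\circ>0$, so $W_{\rm nd}(P^{H,L})\to\infty$ as $H\to\infty$. This contradicts the assumed guarantee. Thus $R\ge0$ almost surely, and (2) gives $W(R)\le W_{\rm nd}$. ∎
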